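# How Strong Is the Strongest Die in Dueling Bandits?

Claude

*Autonomous unpublished manuscript*

**SUMMARY** In the dueling dice problem of Lu, Hatano, Kijima and Takimoto, a die is a set of $m$ out of $n$ totally ordered arms. We observe that the total order does not guarantee a Condorcet winner die, and we ask what winning probability some die can always secure against every opponent. This paper determines that probability exactly, for every $m$ and every gap parameter $h$. Without a gap it is $\frac12-\frac{1}{2m^2}\lfloor\frac{m(m+1)}6\rfloor$, which tends to $5/12$. In general it tends to $\frac12-\frac{(1-h)^3}{4(3+h^2)}$. The best $m$ arms secure only $3/8$ in the limit without a gap, and no rule based on the order alone does better. Mixing a bounded number of dice does not improve on $5/12$. We also determine how the loss grows with $n$, and show that a die with a nearly optimal guarantee can be learned within the known sample bound for the best $m$ arms.

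***key words:*** *dueling dice problem, Condorcet winner die, weak stochastic transitivity, maximin*

## 1. Introduction

Dice can beat one another in a cycle, and a classical question is how severe this effect can be. Usiskin [16] showed that the common winning probability along a cycle can approach $3/4$ but cannot exceed it. Lu and Kijima [11] studied when a set of dice with equal means contains a strongest one. In voting, Simpson [15] and Kramer [9] proposed to replace a missing Condorcet winner by the alternative whose worst defeat is smallest. Caplin and Nalebuff [3] bounded that defeat by $1-1/e$ for spatial voters with a concave density.

In dueling bandits, a learner studies a win-lose relation through noisy comparisons. Ren et al. [13] analyzed the selection of the best $m$ arms under strong stochastic transitivity (SST). Maiti et al. [12] and Saad et al. [14] analyzed the identification of a Condorcet winner arm without transitivity. Cohen et al. [5] considered duels between teams, which they assume to be totally ordered. When no winner exists, Dudík et al. [6] proposed to learn an unbeatable lottery instead.

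A die is a uniform lottery with small support. The sampling argument of Althöfer [1] approximates an unbeatable lottery by $m$ arms with error $\mathrm O(\sqrt{(\log n)/m})$. This says nothing when $n$ is large compared with $m$, and random tournaments show that no bound independent of $n$ holds in general [7], [8]. Charikar et al. [4] removed the dependence on $n$ when the probabilities come from an election and repeated arms are allowed. A transitive win-lose relation need not have probabilities of that form.

The closest work is that of Lu et al. [10], who introduced the dueling dice problem. They assume that the relation "wins with probability above $1/2$" is a total order on the arms, with a gap $h$, and they do not assume SST. Their algorithm BDI finds the best $m$ arms with confidence $1-\gamma$, and their bound on its expected number of duels is $\mathrm O(nh^{-2}(\log\log h^{-1}+\log nm^2\gamma^{-1})m\log m)$. They state that these arms form a Condorcet winner die. This is true if the arms satisfy SST, but it does not follow from the total order: Example 2.2 has four ordered arms, and each of its dice is beaten. It is therefore natural to ask how much a total order on the arms does guarantee.

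#### (1) Our result.

The *strength* of a die is its smallest winning probability against any die. We prove that every instance with gap at least $h$ has a die of strength at least

$$
\rho(m,h)=\frac12-\frac1{2m^2}\max_{t\in\{0,\dots,m\}}\Big[(m-t)(t-hm)-\sum_{r\ge1}\big((1-h)t-(1+h)r\big)^+\Big],\tag{1}
$$

where $y^+=\max\{y,0\}$ (Theorem 3.1). This value is best possible for every $m$ and $h$ (Theorem 4.1). The following table compares it with the exact guarantee of the best $m$ arms, which is also the best that can be achieved from the order alone (Proposition 4.3).

| | best $m$ arms | strongest die |
|---|---|---|
| $h=0$ | $\frac12-\frac1{2m^2}\lfloor\frac{m^2}4\rfloor$ | $\frac12-\frac1{2m^2}\lfloor\frac{m(m+1)}6\rfloor$ |
| $h=0$, $m\to\infty$ | $3/8$ | $5/12$ |
| any $h$, $m\to\infty$ | $\frac12-\frac{(1-h)^2}8$ | $\frac12-\frac{(1-h)^3}{4(3+h^2)}$ |

A lottery over a bounded number of dice improves the guarantee by at most $1/m$ (Theorem 4.1). A Condorcet winner die is guaranteed exactly when $h>1-1/m$ (Corollary 4.4). For fixed $h<1$, large $m$ and $n\ge m^3$, the worst-case loss below $1/2$ is $\Theta(\min\{1,\sqrt{(\log n)/m}\})$ (Theorem 4.5). Finally, a die of strength $\rho(m,h)-\varepsilon$ can be learned from dice duels, and for $\varepsilon=m^{-1/2}$ the number of duels is, with high probability, within the bound for BDI (Theorem 5.1).

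The die that attains (1) starts with a block of the best arms. It fills the other faces with arms that resist this block, and it asks more resistance of each successive face.

## 2. Preliminary

### 2.1 Arms and dice

Let $[n]=\{1,\dots,n\}$ be the set of arms. Arm $i$ beats arm $j$ with probability $\mu_{ij}=1-\mu_{ji}$. We work with the skew-symmetric matrix $A_{ij}=\mu_{ij}-\mu_{ji}$, and number the arms from best to worst. For $h\in[0,1]$, let $\mathcal M(h)$ be the set of such matrices, of any size $n\ge m$, with

$$h\le A_{ij}\le1\qquad\text{for all } i<j .$$

The instances of [10] are those with $h>0$. We allow $h=0$ in order to state bounds that hold for every gap.

A *die* is an $m$-element subset of $[n]$. In a duel of dice $\alpha$ and $\beta$, which may overlap, faces $I\in\alpha$ and $J\in\beta$ are drawn uniformly and independently, and $\alpha$ wins with probability $\mu_{IJ}$. A learner sees both faces and the result. Define

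$$s_i(\alpha)=\sum_{j\in\alpha}A_{ij},\qquad W(\beta,\alpha)=\sum_{i\in\beta}s_i(\alpha).$$

We call $s_i(\alpha)$ the *score* of arm $i$ against $\alpha$. The die $\alpha$ wins against $\beta$ with probability $\frac12-\frac{W(\beta,\alpha)}{2m^2}$. It is a *Condorcet winner die* if $W(\beta,\alpha)<0$ for all $\beta\ne\alpha$.

### 2.2 Strength of a die

**Definition 2.1** (deficit and strength): The *deficit* of a die $\alpha$ is $\max_\beta W(\beta,\alpha)$. Its *strength* is $\frac12-\frac1{2m^2}\max_\beta W(\beta,\alpha)$.

Since $W(\alpha,\alpha)=0$, the strength is at most $1/2$, with equality exactly when no die beats $\alpha$.

A *lottery* is a probability distribution over dice. We represent it by the vector $x\in[0,1]^n$, where $x_j$ is the probability that the die contains $j$. With $s_i(x)=\sum_jA_{ij}x_j$, the same definitions apply to lotteries. They describe an opponent who knows the distribution but not the die drawn.

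Under SST we have $A_{ik}\ge A_{jk}$ for all $i<j$ and all $k$, strictly for $k=i$. Every arm of $[m]$ then has a higher score against $[m]$ than every other arm, so $[m]$ is a Condorcet winner die. A total order alone is not enough.

**Example 2.2:** Let $n=4$ and $m=2$. Let $\mu_{12}=\mu_{23}=\mu_{34}=0.9$ and $\mu_{13}=\mu_{14}=\mu_{24}=0.6$. Then $\{1,2\}$ beats $\{1,3\}$ with probability $0.525$, $\{1,3\}$ beats $\{1,4\}$ with probability $0.6$, and $\{1,4\}$ beats $\{1,2\}$ with probability $0.55$. Any other die $\{j,k\}$, where $1<j<k$, is beaten by $\{1,j\}$.

### 2.3 The value $\rho(m,h)$

Throughout the paper, let $c=1-h$ and $w=1+h$, and let

$$f(t)=(m-t)(t-hm),\qquad g_r(t)=wr-ct,$$

$$F(t)=f(t)+\sum_{r\ge1}\min\{g_r(t),0\},\qquad v=\max_{t\in\{0,\dots,m\}}F(t).$$

Thus (1) reads $\rho(m,h)=\frac12-\frac v{2m^2}$.

**Lemma 2.3:** If $h=0$ then $v=\lfloor m(m+1)/6\rfloor$. In general, $v=\frac{(1-h)^3}{2(3+h^2)}m^2+\mathrm O(m)$, uniformly in $h$.

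**Proof :** For $h=0$,

$$F(t)=(m-t)t-\frac{t(t-1)}2=\frac{(2m+1)^2-(6t-2m-1)^2}{24}.$$

The minimum of $|6t-2m-1|$ is $1$ or $3$. So the integer $v$ equals $m(m+1)/6$ or $m(m+1)/6-1/3$, which gives the first claim.

For general $h$, comparison with an integral gives $F(t)=f(t)-c^2t^2/(2w)+\mathrm O(m)$. Since $2w+c^2=3+h^2$, the main term at $t=\theta m$ is

$$m^2\Big(-h+w\theta-\frac{3+h^2}{2w}\theta^2\Big).$$

Its maximum is at $\theta=w^2/(3+h^2)\in[0,1]$ and equals $m^2c^3/(2(3+h^2))$. Rounding $t$ to an integer changes it by $\mathrm O(1)$. ∎

## 3. Strong Die Construction Algorithm

This section constructs a die of strength at least $\rho(m,h)$ from the matrix $A$. The die consists of a *head* $P=[p]$ and a *tail* of $q=m-p$ further arms.

The length of the tail depends only on $m$ and $h$. Let

$$\Psi(t,q)=f(t)+\sum_{r=1}^qg_r(t),$$

and let $q$ be the least nonnegative integer such that

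$$\Psi(t,q)\le v\quad\text{for all } t\in\{0,\dots,m\}\text{ with } g_{q+1}(t)<0.\tag{2}$$

Condition (2) is vacuous for $q=m-1$, so $q\le m-1$.

The *load* of an arm $j>p$ is

$$e_j=\sum_{i\in P}(A_{ij}-h)\ge0 .$$

An arm of small load resists the head well. Algorithm 2 goes down the order and accepts arms whose loads are below a falling threshold. Algorithm 1 uses the lowest thresholds that fill the tail. For use in Section 5, both algorithms take approximate loads $\hat e_j$.

**Theorem 3.1:** Let $A\in\mathcal M(h)$, and suppose that $|\hat e_j-e_j|\le\delta$ for all $j>p$. Then Algorithm 1 returns a die of strength at least $\rho(m,h)-\delta/m$. In particular, every $A\in\mathcal M(h)$ has a die of strength at least $\rho(m,h)$.

**Algorithm 1** Strong Die Construction (SDC)

```
Input: the order of the arms, m, h, and ê_j for j > p.
Output: a die α.
1: Find the least λ ≥ 0 for which Scan(λ) succeeds.
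2: D ← Scan(λ).
3: return α = P ∪ D.
```

**Algorithm 2** Scan($\lambda$)

```
1: r ← q.
2: for j = p+1 to n do
3:     if r ≥ 1 and ê_j ≤ w·r + λ then
4:         d_r ← j,  r ← r − 1.
5:     end if
6: end for
7: if r = 0 then return {d_q, ..., d_1} else fail.
```

### 3.1 Analysis of Algorithm 2

Scan($\lambda$) succeeds if and only if there are arms $p<j_q<\dots<j_1$ with $\hat e_{j_r}\le wr+\lambda$ for all $r$. Indeed, given such arms, downward induction on $r$ shows that the scan finds $d_r\le j_r$. Hence the least $\lambda$ at line 1 of Algorithm 1 exists. It is $0$ or one of the numbers $\hat e_j-wr$, so it can be found in polynomial time. In the rest of this section, $\lambda$, $D=\{d_q<\dots<d_1\}$ and $\alpha$ are those of Algorithm 1.

**Lemma 3.2:** Every arm $i\notin\alpha$ satisfies $s_i(\alpha)\le-hm-\lambda+\delta$.

**Proof :** Let $b$ be the number of tail arms worse than $i$. We claim that

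$$e_i\ge wb+\lambda-\delta.\tag{3}$$

If $b\ge1$, the scan rejected $i$ while $r=b$, which gives (3). If $b=0$ and $\lambda=0$, then (3) follows from $e_i\ge0$.

Now let $b=0$ and $\lambda>0$, so that $q\ge1$. Suppose that $\hat e_i<\lambda$. Then the sequence $d_{q-1},\dots,d_1,i$ shows that the scan succeeds with parameter $\max\{\lambda-w,0\}$. This contradicts the minimality of $\lambda$. So $\hat e_i\ge\lambda$, and (3) holds.

Summing over the head, the better tail arms and the worse tail arms, we get

$$s_i(\alpha)\le-(hp+e_i)-h(q-b)+b=wb-hm-e_i .$$

The lemma follows from (3). ∎

### 3.2 Analysis of Algorithm 1

We next bound the advantage of an opponent in terms of the number of head arms that it copies. Let

$$\phi(y)=\max\{\min\{y,0\},\,y-1\},\qquad H(t)=f(t)+\sum_{r=1}^q\phi(g_r(t)).$$

**Lemma 3.3:** If $\beta$ is a die with $|\beta\cap P|=t$, then $W(\beta,\alpha)\le H(t)+2m\delta$.

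**Proof :** Let $S=\beta\cap P$, $k=p-t$ and $\sigma_r=\sum_{i\in S}A_{i,d_r}$. The entries within $S$ cancel, and those from $S$ to $P\setminus S$ sum to at most $tk$. Hence

$$W(\beta,\alpha)\le tk+\sum_{r=1}^q\sigma_r+\sum_{i\in\beta\cap D}s_i(\alpha)+\sum_{i\in\beta\setminus\alpha}s_i(\alpha).\tag{4}$$

The set $\beta\setminus\alpha$ has $k+|D\setminus\beta|$ arms. Match a distinct one of them to each arm of $D\setminus\beta$. We split the right side of (4) into three kinds of terms.

First, by Lemma 3.2 and $\lambda\ge0$, the term $tk$ and the scores of the $k$ unmatched arms sum to at most $k(t-hm+\delta)$.

Second, suppose that $d_r\notin\beta$. We have both $\sigma_r\le t$ and $\sigma_r\le ht+e_{d_r}\le ht+wr+\lambda+\delta$. Therefore

$$\sigma_r\le t+\min\{g_r(t),0\}+\lambda+\delta .$$

When we add the score of the arm matched to $d_r$, the parameter $\lambda$ cancels by Lemma 3.2. The sum is at most $t-hm+\min\{g_r(t),0\}+2\delta$.

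Third, suppose that $d_r\in\beta$. The entries between $S$ and $d_r$ cancel in $\sigma_r+s_{d_r}(\alpha)$. There remain $k$ head arms, $q-r$ better tail arms and $r-1$ worse tail arms. Thus

$$\sigma_r+s_{d_r}(\alpha)\le-hk-h(q-r)+(r-1)=t-hm+g_r(t)-1 .$$

In both cases the index $r$ contributes at most $t-hm+\phi(g_r(t))+2\delta$. Since $k+q=m-t$, the total is at most $H(t)+2m\delta$. ∎

**Lemma 3.4:** $H(t)\le v$ holds for all $t\in\{0,\dots,m\}$.

**Proof :** Since $\phi(y)\le y$, we have $H(t)\le\Psi(t,q)$. If $g_{q+1}(t)<0$, the claim follows from (2).

If $g_{q+1}(t)\ge0$ and $g_q(t)\le1$, then $H(t)=F(t)\le v$, because $\phi(y)=\min\{y,0\}$ for $y\le1$.

It remains to treat $g_q(t)>1$, which forces $q\ge1$. Write $\psi(\cdot)=\Psi(\cdot,q-1)$. By the minimality of $q$, there is $t'\in\{0,\dots,m\}$ with $g_q(t')<0$ and $\psi(t')>v$. Let $\tau$ be the largest integer with $g_q(\tau)\ge0$. Then $g_q(\tau)<c\le1$, and so $t<\tau<t'$. Moreover $g_{q-1}(\tau)=g_q(\tau)-w<0$, which gives

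$$\psi(\tau)=F(\tau)\le v<\psi(t').$$

The function $\psi$ is a quadratic with leading coefficient $-1$. By the last display, its vertex lies to the right of $(\tau+t')/2\ge\tau+\frac12$. Its derivative at $\tau$ is therefore at least $1$, and

$$\psi(t)\le\psi(\tau)-(\tau-t)-(\tau-t)^2\le v-2(\tau-t).$$

Also $g_q(t)=g_q(\tau)+c(\tau-t)\le2(\tau-t)$. Hence $H(t)\le\Psi(t,q)=\psi(t)+g_q(t)\le v$. ∎

### 3.3 Proof of Theorem 3.1

**Proof** (Proof of Theorem 3.1): By Lemmas 3.3 and 3.4, the deficit of $\alpha$ is at most $v+2m\delta$. Its strength is thus at least $\rho(m,h)-\delta/m$. For the last statement, take $\hat e=e$. ∎

## 4. Tightness of the Guarantee

This section shows that Theorem 3.1 cannot be improved. It then treats dice chosen from the order alone, and the role of $n$.

**Theorem 4.1:** For all $m,\kappa\ge1$, $h\in[0,1]$ and $\varepsilon>0$, there is $A\in\mathcal M(h)$ under which every die has strength at most $\rho(m,h)+\varepsilon$, and every lottery over at most $\kappa$ dice has strength at most $\rho(m,h)+1/m+\varepsilon$.

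Since $\rho$ is continuous in $h$, the value $\rho(m,0)$ is also tight among instances with a positive gap.

Each construction in this section has a *core* $C=[t]$, with $A_{ij}=h$ for all $i<j$ in $C$. For a die or lottery $x$, let $t'=\sum_{j\in C}x_j\le t$. Skew-symmetry gives

$$\sum_{i,j\in C}A_{ij}x_j=\sum_{i,j\in C}(1-x_i)A_{ij}x_j\ge-ht'(t-t').\tag{5}$$

### 4.1 Proof of Theorem 4.1

In the instance below, worse arms resist the core better. The opponent takes the core. It answers a face near the top by an arm at the bottom, and any other face by a slightly better arm. The random entries that supply these answers follow Erdős's construction of tournaments without small dominating sets [7]. Let

$$G(t)=f(t)+\sum_{r=1}^{m-t}\min\{g_r(t),0\}\ \ge F(t).$$

**Lemma 4.2:** For all $t\in\{0,\dots,m\}$, $\kappa\ge1$ and $\varepsilon>0$, there is $A\in\mathcal M(h)$ under which every die has deficit at least $G(t)-\varepsilon$, and every lottery over at most $\kappa$ dice has deficit at least $G(t)-2m-\varepsilon$.

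**Proof :** We first build the instance and then the opponent.

(1) Instance:

Take an integer $L\ge1$ such that $\eta=c/L$ satisfies $m^2\eta\le\varepsilon$. The core is followed by classes $B_0,\dots,B_L$ in this order, each with $N$ arms. For $j\in B_l$, let $a(j)=1-\eta l\in[h,1]$. For $i<j$, define $A_{ij}$ as follows.

- If both arms are in $C$, or both are in one class, then $A_{ij}=h$.
- If $i\in C$ and $j\notin C$, then $A_{ij}=a(j)$.
- If they are in different classes, then $A_{ij}$ is $h$ or $1$, according to an independent fair coin.

Let $K=\kappa m$, and let $U$ be a set of at most $K$ non-core arms. Call $i\in B_l\setminus U$ an *answer to $U$* if $A_{ij}=1$ for all $j\in U$ in later classes and $A_{ij}=-h$ for all $j\in U$ in earlier classes.

For fixed $U$ and $l$, the arms of $B_l\setminus U$ are answers independently, each with probability at least $2^{-K}$. The probability of fewer than $m$ answers is thus exponentially small in $N$, while the number of pairs $(U,l)$ is polynomial in $N$. For large $N$, we can therefore fix $A$ so that every class has at least $m$ answers to every $U$.

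(2) Opponent:

Let $x$ be a lottery over at most $\kappa$ dice. Let $U$ be the non-core part of its support, and let $k=m-t$. Put $\theta=0$ if $x$ is a single die, and $\theta=1$ otherwise.

Arrange the arms of $U$ from worst to best along $[0,m-t')$, giving arm $j$ a half-open interval of length $x_j$. For $r\in[k]$, let $j_r$ be the arm whose interval contains $r-1$. The function $a$ is nondecreasing along this arrangement and is at least $h$. So

$$\sum_{j\in U}a(j)x_j\ge\sum_{r=1}^ka(j_r)+h(t-t').$$

Together with (5), this gives

$$\sum_{i\in C}s_i(x)\ge t\sum_{r=1}^ka(j_r).\tag{6}$$

Let $i$ be an answer to $U$, and let $y$ be the mass of $x$ in the classes after that of $i$. Then

$$s_i(x)\ge-t'a(i)+y-h(m-t'-y)\ge wy-hm-t(a(i)-h).\tag{7}$$

We choose distinct answers $i_1,\dots,i_k$. If $j_r\in B_0$, we take $i_r\in B_L$. Then $a(j_r)=1$ and $a(i_r)=h$, so (7) gives

$$t\,a(j_r)+s_{i_r}(x)\ge t-hm .$$

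Otherwise we take $i_r$ in the class just before that of $j_r$. Then $a(i_r)=a(j_r)+\eta$ and $y\ge r-\theta$, so (7) gives

$$t\,a(j_r)+s_{i_r}(x)\ge t-hm+g_r(t)-w\theta-t\eta .$$

Let $\beta=C\cup\{i_1,\dots,i_k\}$. Summing over $r$ and using (6), we obtain $W(\beta,x)\ge G(t)-2m\theta-\varepsilon$. ∎

**Proof** (Proof of Theorem 4.1): Apply Lemma 4.2 with a maximizer $t$ of $F$, for which $G(t)\ge v$. Then divide the deficits by $2m^2$. ∎

### 4.2 Dice chosen from the order alone

All $n\times n$ matrices in $\mathcal M(h)$ have the same order. A randomized rule that sees only the order therefore draws its die from one fixed distribution. Let

$$u=\max_{t\in\{0,\dots,m\}}f(t)=\frac{(1-h)^2m^2}4-\mathrm O(1).$$

For $h=0$ we have $u=\lfloor m^2/4\rfloor$.

**Proposition 4.3:** (a) For every $A\in\mathcal M(h)$ and every die $\beta$, we have $W(\beta,[m])\le f(|\beta\cap[m]|)$. In particular, $[m]$ has deficit at most $u$.

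(b) Let $n>m$. For every distribution over dice on $[n]$, there is $A\in\mathcal M(h)$ under which the die drawn has deficit at least $u$ with probability at least $1-m^2/n$.

**Proof :** (a) Let $t=|\beta\cap[m]|$. The scores of the shared arms sum to at most $t(m-t)$. Each of the other $m-t$ arms of $\beta$ has score at most $-hm$.

(b) Fix $t$ and a set $R$ of $m-t$ non-core arms. For $i<j$, let $A_{ij}=1$ if $i\in C$ and $j\notin C\cup R$, and let $A_{ij}=h$ otherwise. If a die $\alpha$ is disjoint from $R$, then (5) gives

$$W(C\cup R,\alpha)\ge t(m-t')-ht'(t-t')-(m-t)hm\ge f(t).\tag{8}$$

Take $t$ with $f(t)=u$. A uniformly random $R$ meets a given die with probability at most $m(m-t)/(n-t)\le m^2/n$. By averaging, some fixed $R$ has the required property. ∎

**Corollary 4.4:** Let $m\ge2$. Every $A\in\mathcal M(h)$ has a Condorcet winner die if and only if $h>1-1/m$. In that case the winner is $[m]$.

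**Proof :** If $h>1-1/m$, then $f(t)<0$ for all $t<m$, and Proposition 4.3(a) applies.

If $h<1-1/m$, then $G(m-1)=\min\{m-1-hm,\,1\}>0$. By Lemma 4.2, there is an instance in which every die is beaten.

If $h=1-1/m$, no die beats $[m]$ by Proposition 4.3(a), so only $[m]$ could be the winner. But (8) with $t=m-1$ and $R=\{m+1\}$ gives an instance in which another die ties with $[m]$. ∎

### 4.3 Dependence on the number of arms

Our construction for Lemma 4.2 uses exponentially many arms in $m$. The next theorem shows that a constant loss requires this many, and gives the loss for fewer arms. Its upper bound adapts Althöfer's sampling argument [1] to distinct faces.

**Theorem 4.5:** Fix $h\in[0,1)$. Let $m$ be sufficiently large and $n\ge m^3$. The minimum, over the $n\times n$ matrices in $\mathcal M(h)$, of the strength of the strongest die is

$$\frac12-\Theta\Big(\min\Big\{1,\sqrt{\tfrac{\log n}m}\Big\}\Big),$$

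where the constants depend only on $h$.

**Proof :** We bound the smallest deficit from above and from below.

(1) Upper bound:

We may assume that $\theta=\sqrt{(\log n)/m}\le1$. By the minimax theorem, some lottery $x$ has $W(\beta,x)\le0$ for all $\beta$. Form a random set $X$ that contains each arm $j$ independently with probability $x_j$, and let $Z_i=\sum_{j\in X}A_{ij}-s_i(x)$.

Since $e^y-1-y\le y^2$ for $|y|\le1$, we have $\mathbb E[e^{\theta Z_i}]\le e^{m\theta^2}$. Hence

$$\mathbb E\big[\max_iZ_i\big]\le\frac{\log n}\theta+m\theta=2\sqrt{m\log n}.$$

Also $\mathbb E\big||X|-m\big|\le\sqrt m$. So some outcome has $\max_iZ_i+\big||X|-m\big|\le3\sqrt{m\log n}$. Turn it into a die by adding or deleting arms. Each such step changes every score by at most $1$. The resulting die has deficit at most $3m\sqrt{m\log n}$.

(2) Lower bound:

Let $k=\lfloor cm/2\rfloor$ and $t=m-k$, so that $wk\le ct$. Split the non-core arms, from best to worst, into consecutive groups $E_k,\dots,E_1$ of nearly equal size. For $i\in C$ and $j\in E_r$, let $A_{ij}=h+wr/t\le1$. For non-core arms $i<j$, let

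$$A_{ij}=\frac w2+\frac c2\,\xi_{ij},$$

where the $\xi_{ij}$ are independent uniform signs, and put $\xi_{ji}=-\xi_{ij}$. Let $\bar A=\mathbb E[A]$, and let $\bar W$ be defined from $\bar A$ as $W$ is from $A$.

Fix a die $\alpha$, and consider any $\beta=C\cup\{i_1,\dots,i_k\}$ with $i_r\in E_r\setminus\alpha$. Put $b=th+wk/2$. For $j\in E_r$,

$$\sum_{i\in\beta}\bar A_{ij}\ge th+wr+\frac w2(k-r)-\frac w2r=b .$$

For $j\in C$, we have $\sum_r\bar A_{i_r,j}=-\frac kt(b+\frac w2)\ge-\frac kt(b+1)$. With (5) and $b\ge ht'$, these give

$$\bar W(\beta,\alpha)\ge(m-t')b-k(b+1)-ht'(t-t')\ge-k .$$

Consequently,

$$W(\beta,\alpha)\ge-k+\frac c2\sum_{r=1}^kY_{i_r},\qquad\text{where } Y_i=\sum_{j\in\alpha\setminus C}\xi_{ij}.\tag{9}$$

The variables $Y_i$ for $i\notin C\cup\alpha$ are independent, and each is a sum of at least $k$ signs. Let $J=\min\{k,\lfloor(\log n)/10\rfloor\}$, and split such a sum into $J$ blocks of at least $k/(2J)$ signs. Lemma A.2, applied to each block, gives

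$$\mathbb P\big(Y_i\ge\sqrt{kJ/8}\big)\ge(3/32)^J\ge n^{-1/4}.$$

Every group has at least $n/m\ge n^{2/3}$ arms outside $\alpha$. The probability that, for some die, some group has no arm reaching this threshold is at most $kn^m\exp(-n^{5/12})$. This is less than $1$ for large $m$, because $m\le n^{1/3}$.

By (9), there is thus a matrix under which every die has deficit at least

$$k\Big(\frac c2\sqrt{kJ/8}-1\Big)=\Omega\Big(m^2\min\Big\{1,\sqrt{\tfrac{\log n}m}\Big\}\Big).\qquad∎$$

## 5. Strong Die Identification Algorithm

We return to the learner of [10], who knows neither $A$ nor the order. Let $h_*=\min_{i\ne j}|A_{ij}|>0$ be the true gap, which is also unknown. The learner receives a number $h\le h_*$, and $h=0$ is always allowed.

Algorithm 3 finds the head, estimates the loads, and sorts only the arms that the scan might accept. We describe its two sampling routines in the proof.

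**Theorem 5.1:** Let $m\ge2$ and $\varepsilon,\gamma\in(0,1/2]$. With probability at least $1-\gamma$, Algorithm 3 returns a die of strength at least $\rho(m,h)-\varepsilon$ after

$$\mathrm O\Big(\frac{nm}{h_*^2}\Big(\log\frac n\gamma+\log\log\frac4{h_*}\Big)\log\frac1\varepsilon+\frac n{\varepsilon^2}\log\frac n\gamma\Big)$$

dice duels.

**Algorithm 3** Strong Die Identification (SDI)

```
Input: n arms, m, h, ε, γ.
Output: a die α.
1: Merge sort the arms, cutting every list to its best p arms.
   Let P be the final list.
2: Estimate the load of each arm j ∉ P, and round it to the nearest
   multiple ê_j of εm.
3: Merge sort the arms outside P. After each merge, delete every arm
   that has at least q better arms with the same ê in its list.
4: return the output of SDC on P and the remaining list.
```

**Proof :** We give the sampling routines, then prove correctness, and then count the duels.

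(1) Sampling routines:

A *block call* sorts a set of at most $m$ arms. It pads the set to a die and lets this die duel with itself. For distinct arms $i,j$ of the set, let $Y=1$ if a duel shows these two faces and $i$ wins, let $Y=-1$ if it shows them and $j$ wins, and let $Y=0$ otherwise. Then $\mathbb E[Y]=2A_{ij}/m^2$ and $\mathbb E[Y^2]=2/m^2$.

Let $Q=\mathrm O(n\log n)$ be a bound on the number of block calls. Phase $s=1,2,\dots$ of a call uses $\lceil2m^24^s\log(4Qm^2s^2/\gamma)\rceil$ new duels, and estimates $A_{ij}$ by $m^2/2$ times the average of $Y$. The call stops when all estimates exceed $2^{-s}$ in absolute value, and it orders the arms by their signs. By Lemma A.1 and a union bound, with probability at least $1-\gamma/2$, all estimates of every phase $s$ of every call are within $2^{-s}$ of their targets.

Merge sort starts from sorted lists of at most $m$ arms. To merge two lists, it repeatedly makes a block call on the first $\lfloor m/2\rfloor$ remaining arms of each, and outputs the best $\lfloor m/2\rfloor$ of these. When fewer arms remain, it takes all of them.

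For line 2, cover the arms outside $P$ by at most $\lceil n/m\rceil$ dice. Each of them duels $\lceil16m\varepsilon^{-2}\log(4n/\gamma)\rceil$ times with a fixed die that contains $P$. For an arm $j\notin P$ of the covering die, consider the duels in which $j$ meets a face in $P$. Let $Y=1$ if $j$ loses such a duel, let $Y=-1$ if it wins, and let $Y=0$ in all other duels. Then $\mathbb E[Y]=(e_j+hp)/m^2$ and $\mathbb E[Y^2]\le1/m$. We estimate $e_j$ by $m^2$ times the average of $Y$, minus $hp$. By Lemma A.1, with probability at least $1-\gamma/2$, all these estimates are within $\varepsilon m/2$ of the loads.

From now on, assume that both events hold.

(2) Correctness:

Every block call returns the true order, so $P$ is the true head. After rounding, $|\hat e_j-e_j|\le\varepsilon m$ for all $j\notin P$.

The threshold of a scan never increases. So if the scan accepts $j$, it has accepted every better arm outside $P$ with the same value of $\hat e$. It accepts at most $q$ arms in total. Hence a scan of the full list never accepts an arm deleted at line 3, whatever $\lambda$ is. The deletions therefore do not change the output of SDC, and Theorem 3.1 applies with $\delta=\varepsilon m$.

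(3) Sample complexity:

A block call stops at the latest in the first phase with $2^{-s}<h_*/2$. It thus uses

$$\mathrm O\big(m^2h_*^{-2}(\log(n/\gamma)+\log\log(4/h_*))\big)$$

duels. A merge of total length $\ell$ takes $\mathrm O(1+\ell/m)$ calls, so line 1 makes $\mathrm O(n/m)$ calls.

Since $e_j\in[0,m]$, the rounded loads take $\mathrm O(1/\varepsilon)$ values. Every list at line 3 therefore has length $\mathrm O(m/\varepsilon)$. Level $l$ of that merge sort has $\mathrm O(n/(m2^l))$ merges, each with $\mathrm O(\min\{2^l,1/\varepsilon\})$ calls. Summing over $l$ gives $\mathrm O(\frac nm\log\frac1\varepsilon)$ calls.

Line 2 uses $\mathrm O(n\varepsilon^{-2}\log(n/\gamma))$ duels. Adding the three lines gives the stated bound. ∎

## 6. Concluding Remarks

A total order on the arms does not yield an unbeaten die, but it limits how badly the strongest die can lose, however many arms there are. We determined this limit exactly. Without a gap, the guarantee tends to $5/12$, whereas knowledge of the order alone gives $3/8$.

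Several questions remain. We do not know the exact guarantee under moderate stochastic transitivity, which requires $A_{ik}\ge\min\{A_{ij},A_{jk}\}$ for $i<j<k$ and lies between a total order and SST. Algorithm 1 attains the optimal worst-case guarantee but need not return the strongest die of a given instance, and we leave the complexity of that task open. We also do not claim that the sample bound of Theorem 5.1 is optimal.

## Appendix A: Probability inequalities

**Lemma A.1** (Bernstein inequality, cf. [2]): Let $Y_1,\dots,Y_T\in[-1,1]$ be i.i.d. with $\mathbb E[Y_1^2]\le\sigma^2$, and let $0<z\le\sigma^2$. Then

$$\mathbb P\Big(\Big|\frac1T\sum_{s=1}^TY_s-\mathbb E[Y_1]\Big|\ge z\Big)\le2\exp\Big(-\frac{Tz^2}{4\sigma^2}\Big).$$

**Lemma A.2:** A sum $S$ of $N\ge1$ independent uniform signs satisfies $\mathbb P(S\ge\sqrt N/2)\ge3/32$.

**Proof :** We have $\mathbb E[S^2]=N$ and $\mathbb E[S^4]\le3N^2$. The Paley–Zygmund inequality gives $\mathbb P(S^2\ge N/4)\ge(3/4)^2/3=3/16$. The claim follows by symmetry. ∎
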